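# Sharp approximation rates for linear-quadratic control problems with mixed constraints beyond the constant rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the loss of numerical accuracy caused by weakening the constant rank condition for mixed constraints. The problems are strongly convex and linear-quadratic, with fixed initial state, free final state and affine mixed inequality constraints obeying a uniform error bound. In this setting the condition consists of a range inclusion and a bound on singular values. For Lipschitz data, Euler's method approximates the optimal control in the maximum norm with order $1$ if both hold, with order $1/3$ if the singular value bound holds, and with order $1/4$ in general. Examples with $C^\infty$ data satisfying the Mangasarian–Fromovitz condition show that $1/3$ and $1/4$ cannot be increased, the latter even under the range inclusion. For data in a sufficiently large ball of $W^{s,\infty}$, with at least three states, two controls and three constraints, the least worst-case errors of deterministic algorithms using $N$ samples of the data are of exact orders $N^{-s}$, $N^{-s/3}$ and $N^{-s/4}$, respectively.

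*Keywords:* mixed constraints, constant rank, Euler discretization, lower bounds.

## 1. Introduction

Regularity conditions on mixed constraints serve two purposes. They supply the multipliers of the maximum principle, and they control the error made when the problem is solved approximately. Full rank of the Jacobian with respect to the control is the classical assumption for both.

For the first purpose much less is needed. Clarke & de Pinho (2010) work under a bounded slope condition, which covers Mangasarian–Fromovitz type assumptions, and Li & Ye (2016) under calmness and a weak basic constraint qualification. Andreani *et al.* (2020) brought the constant rank condition of Janin (1984) to optimal control. For linear equality constraints $A(t)x+B(t)u=b(t)$, their regularity condition has two parts: (a) the range of $A(t)$ lies in that of $B(t)$, and (b) the non-zero singular values of $B(t)$ stay away from zero. A more recent qualification is given in Moreira & de Oliveira (2026).

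Andreani *et al.* (2020) close with two expectations: that their constant rank condition can be weakened, and that numerical methods converge under assumptions of this type. We study how far the two are compatible.

Error estimates of order one for Euler schemes with mixed constraints are proved in Malanowski *et al.* (1998), Dontchev *et al.* (2000) and Martens & Gerdts (2020). All of them assume independence of the active constraints. For pure state constraints, again under independence, Dontchev & Hager (2001) obtain order $2/3$ in the maximum norm, and Bonnans & Festa (2017) obtain order one under further assumptions. In finite dimensions, square-root stability estimates for quadratic programs go back to Daniel (1973). Robinson (1982) showed that the Mangasarian–Fromovitz condition does not give Lipschitz dependence of the solution, while adding constant rank does (Ralph & Dempe, 1995). We know of no earlier determination of the maximum norm rate for control problems with dependent mixed constraints.

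Here we find the exact rates for linear-quadratic problems with a free final state and affine mixed inequalities satisfying a uniform error bound. As is usual for inequalities, part (b) is imposed on every subset of the constraints. The worst-case order of Euler's method is the following number $\gamma$.

| | (b) assumed | (b) not assumed |
|---|---|---|
| **(a) assumed** | $1$ | $1/4$ |
| **(a) not assumed** | $1/3$ | $1/4$ |

The weak maximum principle holds in all four cases, in normal form and with bounded multipliers. It therefore does not distinguish between them.

The main contributions are the lower bounds. Theorem 5.1 gives fixed $C^\infty$ problems, satisfying the Mangasarian–Fromovitz condition, on which the orders $1/4$ and $1/3$ are attained along a sequence of meshes, up to a factor that tends to zero as slowly as one wishes. In the second problem $B$ is constant and the optimal control is zero. Theorem 5.2 shows that the loss is not a defect of Euler's method: on the classes described in the abstract, the best worst-case order of a deterministic sampling algorithm is $s\gamma$.

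Both examples amplify an error twice. A first group of constraints turns an error $\delta$ in the data into a state error of size $\delta^{1/2}$ or $\delta^{2/3}$. The dynamics carry this error to a later time, where the control responds with its square root. The difficulty is to keep the second stage from cancelling the first through the costate.

Section 2 fixes the setting and Section 3 contains three lemmas. Upper bounds are proved in Section 4 and lower bounds in Section 5.

## 2. Preliminaries

### 2.1. *Notation*

Euclidean norms and induced matrix norms are written $|\cdot|$, and $\|\cdot\|_p$ is the norm of $L^p([0,1])$. For a vector $r$, $r_+$ is its componentwise positive part. For a matrix $B$, $B^+$ is its Moore–Penrose pseudo-inverse and $B_J$ consists of its rows with indices in $J$. We put $\operatorname{sat}(\xi)=\max\{-1,\min\{\xi,1\}\}$. A number is called *dyadic* if it equals $2^{-j}$ for an integer $j\geqslant0$.

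### 2.2. *Problem statement*

Let $L(t,x,u)=\frac12|u|^2+q(t)\cdot u+\frac12x\cdot Q(t)x+d(t)\cdot x$. We consider

$$
\begin{array}{ll}
\text{minimize}&\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}&\dot x=F(t)x+G(t)u+f(t)\ \text{ a.e. in }[0,1],\quad x(0)=0,\\
&A(t)x+B(t)u\leqslant b(t)\ \text{ a.e. in }[0,1],
\end{array}\tag{P}
$$

with $x(t)\in\mathbb R^n$, $u\in L^2([0,1];\mathbb R^{k_u})$ and $b(t)\in\mathbb R^m$. The *data* are the functions $q,Q,d,F,G,f,A,B,b$.

For $\tau=1/N$ and $t_i=i\tau$, the Euler discretization is

$$
\begin{array}{ll}
\text{minimize}&\tau\sum_{i=0}^{N-1}L(t_i,x_i,u_i)\\
\text{subject to}&x_{i+1}=x_i+\tau\,[F(t_i)x_i+G(t_i)u_i+f(t_i)],\quad x_0=0,\\
&A(t_i)x_i+B(t_i)u_i\leqslant b(t_i),\quad i=0,\dots,N-1.
\end{array}\tag{P$_N$}
$$

Its optimal control is identified with the step function $u^N$ equal to $u_i$ on $[t_i,t_{i+1})$.

### 2.3. *Basic hypotheses*

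Fix the dimensions, an integer $s\geqslant1$ and a number $K\geqslant1$.

(H1) The data belong to $W^{s,\infty}$, their derivatives of orders $0,\dots,s$ are bounded by $K$, and $Q(t)$ is symmetric and positive semi-definite.

(H2) For all $(t,x,u)$, the set $U(t,x)=\{u':A(t)x+B(t)u'\leqslant b(t)\}$ is non-empty and
$$\operatorname{dist}(u,U(t,x))\leqslant K\,|(A(t)x+B(t)u-b(t))_+|.$$

Hypothesis (H2) follows from the following global form of the Mangasarian–Fromovitz condition, by moving $u$ in the direction $\hat u$.

(MFC) There is $\hat u$ with $|\hat u|\leqslant K$ such that every component of $B(t)\hat u$ is at most $-1$, for all $t$.

**Definition 2.1.** The two parts of the regularity condition are:

RC-(a) $\operatorname{range}A(t)\subset\operatorname{range}B(t)$ for all $t$;

RC-(b) the non-zero singular values of $B_J(t)$ are at least $1/K$, for all $t$ and $J$.

This is Definition 4.1 of Andreani *et al.* (2020), applied to every subfamily of the constraints. Since $B$ is continuous, RC-(b) holds for some $K$ exactly when each $B_J(t)$ has rank independent of $t$. RC-(a) then says that $[A_J(t)\ B_J(t)]$ has that same rank.

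Let $\mathscr P$ be the class of problems satisfying (H1) and (H2). Let $\mathscr P_a$, $\mathscr P_b$ and $\mathscr P_{ab}$ be the subclasses satisfying RC-(a), RC-(b) and both, respectively. Set
$$\gamma(\mathscr P)=\gamma(\mathscr P_a)=\tfrac14,\qquad\gamma(\mathscr P_b)=\tfrac13,\qquad\gamma(\mathscr P_{ab})=1.$$
In Sections 3 and 4, $C$ and $c$ denote positive constants depending only on $K$ and the dimensions.

## 3. Auxiliary technical results

For a fixed matrix $B$, let $\Pi(a,r)$ be the projection of $a$ onto $\{u:Bu\leqslant r\}$, when this set is non-empty. Thus $u=\Pi(a,r)$ if and only if, for some $\lambda\geqslant0$,
$$u+B^T\lambda=a,\qquad Bu\leqslant r,\qquad\lambda\cdot(Bu-r)=0.\tag{3.1}$$
The first lemma is classical (see Daniel, 1973; Yen, 1995). We prove it in order to keep track of the constants.

**Lemma 3.1.** *Let $\Delta$ denote the difference between two solutions $(a,r,u,\lambda)$ of (3.1).*

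(i) *$|\Delta u|^2\leqslant|\Delta a||\Delta u|+|\Delta\lambda||\Delta r|$.*

(ii) *If $B$ satisfies RC-(b), then $|\Delta u|\leqslant|\Delta a|+K|\Delta r|$.*

*Proof.* Complementarity gives $\Delta\lambda\cdot(B\Delta u-\Delta r)\geqslant0$. Multiplying $\Delta u+B^T\Delta\lambda=\Delta a$ by $\Delta u$ proves (i).

The polyhedron is non-empty along the segment joining the two pairs $(a,r)$. At each point of the segment, Carathéodory's theorem provides a multiplier supported on a set $J$ of independent rows, possibly empty. Then
$$\lambda_J=(B_JB_J^T)^{-1}(B_Ja-r_J),\qquad u=(I-B_J^+B_J)a+B_J^+r_J.$$
For fixed $J$ these expressions are affine, so they solve (3.1) on a closed subinterval of the segment. Finitely many such subintervals cover it, and $|B_J^+|\leqslant K$. This proves (ii). ☐

**Definition 3.1.** A *$\delta$-extremal* of (P) is a quadruple $(x,u,p,\lambda)$ of bounded measurable functions, with $x,p$ absolutely continuous, $x(0)=0$, $p(1)=0$ and $\lambda\geqslant0$, such that almost everywhere
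$$
\begin{aligned}
\dot x&=Fx+Gu+f+e_1,\\
-\dot p&=F^Tp+Qx+d+A^T\lambda+e_2,\\
0&=u+q+G^Tp+B^T\lambda+e_3,\\
Ax+Bu&\leqslant b+e_4,\qquad\lambda\cdot(Ax+Bu-b-e_4)=0,
\end{aligned}\tag{3.2}
$$
for some functions $e_j$ with $\|e_j\|_\infty\leqslant\delta$.

For $\delta=0$ this is the normal weak maximum principle, with the signs of $p$ and $\lambda$ reversed.

**Lemma 3.2.** *There is $R$, depending only on $K$ and the dimensions, with the following property. For every problem in $\mathscr P$ and every $N$, problem (P$_N$) has a unique solution, and $u^N$ is the control of a $C\tau$-extremal whose four components are bounded by $R$.*

*Proof.* Choose $u_i$ recursively as the point of $U(t_i,x_i)$ nearest to the origin. By (H2), $|u_i|\leqslant C(1+|x_i|)$, so Gronwall's inequality shows that this feasible point has cost at most $C$. As a function of the control, the cost is strongly convex and at least $\frac14\|u\|_2^2-C$. Hence there is a unique solution, and its states are bounded by $C$.

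The constraints are affine, so there are complementary multipliers $\lambda_i\geqslant0$ and vectors $p_i$, with $p_N=0$, such that
$$
\begin{aligned}
p_i&=p_{i+1}+\tau(F^Tp_{i+1}+Qx_i+d+A^T\lambda_i),\\
0&=u_i+q+G^Tp_{i+1}+B^T\lambda_i,
\end{aligned}\tag{3.3}
$$
where the data are evaluated at $t_i$. In particular, $u_i$ is the projection of $-q-G^Tp_{i+1}$ onto $U(t_i,x_i)$. Therefore
$$|u_i|+|B^T\lambda_i|\leqslant C(1+|p_{i+1}|).$$
Given $\xi\in\mathbb R^n$, (H2) provides $w$ with $|w|\leqslant K^2|\xi|$ and $u_i+w\in U(t_i,x_i+\xi)$. Complementarity gives $\lambda_i\cdot(A\xi+Bw)\leqslant0$. As $\xi$ is arbitrary, $|A^T\lambda_i|\leqslant K^2|B^T\lambda_i|$. Gronwall's inequality now bounds $p_i$, $u_i$ and $\nu_i=(A^T\lambda_i,B^T\lambda_i)$.

The point $(x_i,u_i)$ maximizes $\nu_i\cdot(x,u)$ subject to $Ax+Bu\leqslant b$. By (H2) it is an unconstrained minimizer of
$$-\nu_i\cdot(x,u)+K|\nu_i|\,|(Ax+Bu-b)_+|.$$
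The subdifferential rule gives a complementary multiplier with the same $\nu_i$ and norm at most $K|\nu_i|$. We use it in place of $\lambda_i$, which leaves (3.3) unchanged.

Interpolate $x_i,p_i$ linearly and extend $u_i,\lambda_i$ as step functions. Since the data are Lipschitz, (3.2) holds with residuals at most $C\tau$. On $[t_i,t_{i+1})$, the residual $e_4(t)$ is the increment of $Ax+Bu-b$ between $t_i$ and $t$. ☐

In the next lemma, the passage from $L^2$ to $L^\infty$ through regularity of the controls follows the idea of Dontchev & Hager (2001).

**Lemma 3.3.** *Let $\mathscr C$ be one of the four classes. If two $\delta$-extremals of a problem in $\mathscr C$ are bounded by $R$, then their controls satisfy $\|\Delta u\|_\infty\leqslant C\delta^{\gamma(\mathscr C)}$.*

*Proof.* We may assume $\delta\leqslant1$. The function $\Delta p\cdot\Delta x$ vanishes at $0$ and $1$. Integrating its derivative and using (3.2) and the semi-definiteness of $Q$, we obtain
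$$\|\Delta u\|_2^2+\int_0^1\Delta\lambda\cdot(A\Delta x+B\Delta u)\,dt\leqslant2\delta\,(\|\Delta x\|_1+\|\Delta p\|_1+\|\Delta u\|_1).\tag{3.4}$$

*The classes $\mathscr P$, $\mathscr P_a$ and $\mathscr P_b$.* By complementarity, the integrand in (3.4) is at least $\Delta\lambda\cdot\Delta e_4\geqslant-C\delta$. Hence
$$\|\Delta u\|_2^2\leqslant C\delta.\tag{3.5}$$

For either extremal, $(u(t),\lambda(t))$ solves (3.1) with the matrix $B(t)$ and with $a=-q-G^Tp-e_3$, $r=b+e_4-Ax$ evaluated at $t$. At another time $t'$, the pair $(u(t'),\lambda(t'))$ solves (3.1) with the same matrix $B(t)$ and the vectors
$$a(t')+(B(t)-B(t'))^T\lambda(t'),\qquad r(t')+(B(t)-B(t'))u(t').$$
These differ from $a(t)$ and $r(t)$ by at most $C(|t-t'|+\delta)$. Lemma 3.1 gives, for $t,t'$ outside a null set,
$$|u(t)-u(t')|\leqslant C(|t-t'|+\delta)^\theta,\tag{3.6}$$
where $\theta=1/2$ in general and $\theta=1$ under RC-(b).

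Let $E=\|\Delta u\|_\infty\leqslant2R$. By (3.6), either $E\leqslant C\delta^\theta$, or $|\Delta u|\geqslant E/2$ almost everywhere on an interval of length $cE^{1/\theta}$. In the second case (3.5) gives $E^{2+1/\theta}\leqslant C\delta$. In both cases $E\leqslant C\delta^{\theta/(2\theta+1)}$, which gives the exponents $1/4$ and $1/3$.

*The class $\mathscr P_{ab}$.* Put $Z=B^+A$, so that $A=BZ$ and $|Z|\leqslant K^2$. Let $w=u+Zx$ and $\nu=B^T\lambda$. Then $A^T\lambda=Z^T\nu$ and $\nu=-u-q-G^Tp-e_3$. Gronwall's inequality yields
$$\|\Delta x\|_\infty+\|\Delta p\|_\infty+\|\Delta w\|_2+\|\Delta\nu\|_2\leqslant C(\|\Delta u\|_2+\delta).\tag{3.7}$$

Mark the second extremal by primes. We have $w=\Pi(w+\nu,b+e_4)$ and $w'=\Pi(w'+\nu',b+e_4')$. By Lemma 3.1(ii), $\Pi(w'+\nu',b+e_4)=w'+\varepsilon$ with $|\varepsilon|\leqslant2K\delta$. Monotonicity of the normal cone gives $(\Delta\nu+\varepsilon)\cdot(\Delta w-\varepsilon)\geqslant0$. Thus the integrand in (3.4) satisfies
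$$\Delta\nu\cdot\Delta w\geqslant-2K\delta(|\Delta\nu|+|\Delta w|).$$
From (3.4) and (3.7) we get $\|\Delta u\|_2\leqslant C\delta$, and then $\|\Delta x\|_\infty+\|\Delta p\|_\infty\leqslant C\delta$. Applying Lemma 3.1(ii) to $u=\Pi(a,r)$ completes the proof. ☐

## 4. Upper bounds

**Theorem 4.1.** *Let $\mathscr C$ be one of the four classes and $\gamma=\gamma(\mathscr C)$. Every problem in $\mathscr C$ has a unique optimal control $\bar u$. It is continuous and belongs to a $0$-extremal bounded by $R$. Moreover:*

(i) *$\|u^N-\bar u\|_\infty\leqslant CN^{-\gamma}$ for all $N$;*

(ii) *if the data of two problems in $\mathscr C$ differ by at most $\delta$ in the maximum norm, then their optimal controls differ by at most $C\delta^\gamma$ in that norm.*

*Proof.* By Lemmas 3.2 and 3.3, $(u^N)$ is a Cauchy sequence in $L^\infty$, and its limit $\bar u$ satisfies (i). Along a subsequence, the states and costates converge uniformly and the multipliers converge weakly* in $L^\infty$. All the relations (3.2) pass to the limit, so $\bar u$ belongs to a $0$-extremal bounded by $R$. By convexity $\bar u$ is optimal, and by strong convexity it is the only optimal control. It has a continuous representative by (3.6).

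For (ii), the $0$-extremal of one problem is a $C\delta$-extremal of the other, and Lemma 3.3 applies. ☐

Order one can already be lost on very simple problems.

**Example 4.1.** For an integer $l\geqslant1$, minimize
$$\int_0^1\left(\tfrac12u^2+\tfrac12v^2+v\right)dt\tag{4.1}$$
over scalar controls $u,v$, subject to $\dot x=-2t-t^lu$, $x(0)=0$, $v\geqslant0$ and $v\geqslant x+t^2$. MFC and RC-(b) hold, and the optimal control is zero.

In the discrete problem, $x_i+t_i^2=\tau t_i-\tau\sum_{j<i}t_j^lu_j$. By (3.3), $u_i=t_i^l\,\tau\sum_{j>i}\lambda_j$, where the multiplier $\lambda_j\geqslant0$ of the last constraint is at least $1$ whenever $x_j+t_j^2>0$. Put $T=\tau^{1/(2l+1)}$. If $\max|u_i|<T^{l+1}$, then $x_i+t_i^2>0$ for $0<t_i\leqslant T$, so at a node near $T/2$ the control $u_i$ is at least a constant times $T^{l+1}$. In either case the error is at least $c_lN^{-(l+1)/(2l+1)}$ for some $c_l>0$ and all large $N$.

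The exponent in this example stays above $1/2$. To reach $1/3$ and $1/4$ we use two stages.

## 5. Lower bounds

### 5.1. *The common construction*

All the model problems below have two scalar controls $u,v$ and the cost (4.1). Their constraints have the form $v\geqslant r$, with $r$ affine in the states and in $u$. Hence MFC holds with $\hat u=(0,1)$.

We choose dyadic numbers $\delta_0=1$ and $\delta_j\leqslant\delta_{j-1}/16$ recursively. Given $\delta_{j-1}$, put $T_j=\frac78\delta_{j-1}$. Fix non-negative, non-zero $C^\infty$ functions $\varphi_j,\chi_j,\psi_j$ with compact supports in
$$\delta_{j-1}\left(\tfrac12,\tfrac58\right),\qquad\delta_{j-1}\left(\tfrac58,\tfrac34\right),\qquad\delta_{j-1}\left(\tfrac34,1\right),$$
respectively. Their derivatives of orders $0,\dots,j$ are to be bounded by $2^{-j}$. The function $\psi_j$ is to be even about $T_j$ and equal to a positive constant near $T_j$. We call these three functions *block $j$*. Blocks with larger indices come earlier in time.

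The number $\delta_j$ is chosen **after** block $j$. The phrase "$\delta_k$ is small" means that it lies below a threshold depending on blocks $1,\dots,k$ and on $\delta_0,\dots,\delta_{k-1}$. For a dyadic mesh size $\tau\leqslant\delta_k$, the points $T_1,\dots,T_k$ are nodes.

Each model contains a function $\sigma(t)$, which represents the error to be amplified.

### 5.2. *Problems satisfying the range inclusion*

Put $\alpha_j=2\delta_j^{1/2}$ and $\beta_j=\delta_j^{1/4}$. For $1\leqslant k\leqslant\infty$, problem $\mathrm A_k(\sigma)$ is to minimize (4.1) subject to
$$\dot z=\sum_{j\leqslant k}\varphi_ju,\qquad z(0)=0,\qquad v\geqslant r,\qquad v\geqslant-r,$$
where
$$r=\sum_{j\leqslant k}\left[\varphi_j^2\sigma+\psi_j^2(z+t-T_j)\right]-\rho u,\qquad\rho=\sum_{j\leqslant k}(\alpha_j\varphi_j+\beta_j\psi_j).$$
The rows of $B(t)$ are $(\mp\rho(t),-1)$. If $\rho(t)\ne0$, then $B(t)$ is invertible. If $\rho(t)=0$, then $A(t)=0$. So RC-(a) holds, and this remains true when $\sigma$ is replaced by an affine function of an additional state.

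**Lemma 5.1.**

(i) *For $k\leqslant\infty$, the optimal control of $\mathrm A_k(0)$ satisfies $u(T_j)=0$ for every block $j$ present.*

(ii) *For $k<\infty$ there is $c_k>0$, depending only on block $k$, with the following property. If $\delta_k$ is small and $\tau\leqslant\delta_k$ is dyadic, then the Euler solution of $\mathrm A_k(\delta_kt)$ satisfies $u(T_k)\geqslant c_k\delta_k^{1/4}$.*

*Proof.* At the optimum $v=|r|$, so the running cost reduces to $\frac12u^2+\Phi(r)$ with $\Phi(r)=|r|+\frac12r^2$. By convexity, $u$ is optimal if there is $\mu$ such that
$$\mu\in\partial\Phi(r),\qquad u-\rho\mu+P\sum_j\varphi_j=0.\tag{5.1}$$
In the continuous problem $P(t)=\int_t^1\sum_j\psi_j^2\mu\,dt'$. In the discrete problem (5.1) is required at the nodes, and $P(t_i)=\tau\sum_{l>i}\sum_j\psi_j(t_l)^2\mu(t_l)$.

Let $\delta=0$ in case (i) and $\delta=\delta_k$ in case (ii). We construct a solution of (5.1).

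Where $\varphi_j>0$, set
$$u=\frac{\varphi_j\,\delta t}{\alpha_j},\qquad\mu=\frac1{\alpha_j}\left(\frac{\delta t}{\alpha_j}+P\right).\tag{5.2}$$
There $r=0$, and the equation in (5.1) holds. These values of $u$ determine $z$, which has a constant value $z_j$ on the support of $\psi_j$. Since $\alpha_j\geqslant2\sqrt\delta$ and $\varphi_j\leqslant1/2$,
$$0\leqslant z\leqslant\sqrt\delta/8.\tag{5.3}$$

Where $\psi_j>0$, put $\xi=z_j+t-T_j$ and set
$$\mu=\frac{\operatorname{sat}(\xi/\beta_j^2)+\psi_j^2\xi}{1+\beta_j^2\psi_j^2},\qquad u=\beta_j\psi_j\mu.\tag{5.4}$$
Then $r=\psi_j^2(\xi-\beta_j^2\mu)$. If $|\xi|\leqslant\beta_j^2$, we have $\mu=\xi/\beta_j^2\in[-1,1]$ and $r=0$. Otherwise $r$ has the sign of $\xi$ and $\mu=\operatorname{sign}r+r$. Thus (5.1) holds at these points. At all remaining points take $u=\mu=0$.

It remains to verify that $|\mu|\leqslant1$ in (5.2). There $P=W_1+\dots+W_j$, where $W_l$ is the integral, or Euler sum, of $\psi_l^2\mu$ over $[0,1]$.

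In case (i), $z=0$ and $\psi_l^2\mu$ is odd about $T_l$. Every $W_l$ vanishes, so the constructed control is optimal. By (5.4), $u(T_j)=0$.

In case (ii), the mesh is symmetric about $T_l$, so $W_l$ would again vanish if $z_l$ were zero. The function $S(t)=\operatorname{sat}((t-T_l)/\beta_l^2)$ is non-decreasing with values in $[-1,1]$. With $M=\lceil z_l/\tau\rceil$, telescoping gives
$$\tau\sum_i[S(t_i+z_l)-S(t_i)]\leqslant\tau\sum_i[S(t_i+M\tau)-S(t_i)]\leqslant2M\tau\leqslant2(z_l+\tau).$$
Subtract from $W_l$ its value for $z_l=0$. Using $\psi_l^2\leqslant4^{-l}$, (5.3) and $\tau\leqslant\sqrt\delta$, we obtain
$$0\leqslant W_l\leqslant4^{-l}(3z_l+2\tau)\leqslant3\cdot4^{-l}\sqrt\delta.$$
Hence $0\leqslant P\leqslant\sqrt\delta$ and $0\leqslant\mu\leqslant3/4$ in (5.2). The constructed control is therefore the Euler solution.

Finally, $z_k=\frac12\sqrt\delta\;\tau\sum_i\varphi_k(t_i)^2t_i\leqslant\beta_k^2$. By (5.4), for small $\delta_k$,
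$$u(T_k)=\frac{\psi_k(T_k)z_k}{\beta_k}\geqslant\frac14\,\psi_k(T_k)\left(\int_0^1\varphi_k^2\,t\,dt\right)\delta_k^{1/4}.$$
☐

### 5.3. *Problems satisfying the singular value bound*

Put
$$X_j=\int_0^1\chi_j\,t\,dt,\qquad\ell_j=\left(\frac{X_j\delta_j}{100}\right)^{1/3},\qquad\kappa_j=\frac{\delta_j}{2\ell_j^2}.$$
Since $\kappa_j\to0$ as $\delta_j\to0$, we may and do require $1\geqslant\kappa_1\geqslant\kappa_2\geqslant\cdots$.

For $1\leqslant k\leqslant\infty$, problem $\mathrm B_k(\sigma)$ is to minimize (4.1) subject to
$$\dot z=\sum_{j\leqslant k}\varphi_ju,\qquad\dot w=\sum_{j\leqslant k}\psi_ju,\qquad z(0)=w(0)=0,$$
and $v\geqslant0$, $v\geqslant r_1$, $v\geqslant r_2$, where
$$
\begin{aligned}
r_1&=\sum_{j\leqslant k}\left[\chi_j(\sigma-\kappa_jtz)+\psi_j\left(z+w-(t-T_j)^2\right)\right],\\
r_2&=\sum_{j\leqslant k}\psi_j\left(z-w-(t-T_j-\ell_j)^2\right).
\end{aligned}
$$
Every row of $B$ equals $(0,-1)$, so RC-(b) holds.

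**Lemma 5.2.**

(i) *For $k\leqslant\infty$, the optimal control of $\mathrm B_k(0)$ is zero.*

(ii) *For $k<\infty$ there is $c_k>0$, depending only on block $k$, with the following property. If $\delta_k$ is small and $\tau\leqslant\delta_k$ is dyadic, then the Euler solution of $\mathrm B_k(\delta_kt)$ satisfies $\max_i|u_i|\geqslant c_k\delta_k^{1/3}$.*

*Proof.* The cost is non-negative on the feasible set, and the zero control is feasible when $\sigma=0$. This proves (i).

For (ii), write $\delta=\delta_k$, $\ell=\ell_k$, $T=T_k$ and $\eta=\psi_k(T)\leqslant1/2$. For small $\delta$ we have $\tau\leqslant\delta\leqslant\ell$ and $\psi_k=\eta$ on $[T-\ell,T+\ell]$. The state $z$ of the Euler solution has one constant value $z_*$ on the supports of $\chi_k$ and $\psi_k$.

*Step 1: $z_*>\ell^2$.* Consider the competitor in which $u$ is the multiple of $\varphi_k$ that brings $z$ to $2\ell^2$, and $v=\max\{0,r_1,r_2\}$. It has $w=0$. The term $\frac12u^2$ contributes
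$$\frac{2\ell^4}{\tau\sum_i\varphi_k(t_i)^2}\leqslant\ell^3$$
to its cost when $\delta$ is small.

On the support of $\chi_j$, $j\leqslant k$, we have $r_1=\chi_jt(\delta-2\kappa_j\ell^2)\leqslant0$, so $v=0$. On the support of $\psi_j$ we have $v\leqslant2^{1-j}\ell^2$, and $v$ vanishes unless $t$ is within $\sqrt2\,\ell$ of $T_j$ or $T_j+\ell_j$. There are at most $8\ell/\tau$ such nodes. Since $v+\frac12v^2\leqslant2v$, the competitor has total cost at most
$$\ell^3+32\ell^3=0.33\,X_k\delta.$$

If $z_*\leqslant\ell^2$, the Euler solution has $v\geqslant r_1\geqslant\frac12\delta\chi_kt$ on the support of $\chi_k$. For small $\delta$, its cost then exceeds $0.4\,X_k\delta$. This contradicts optimality.

*Step 2: the response of the control.* At the nodes of $[T,T+\ell]$, Step 1 gives
$$r_1+r_2\geqslant\eta(2z_*-\ell^2)>0.$$
So $v>0$ there, and the multipliers $\lambda^1,\lambda^2$ of the constraints $v\geqslant r_1$, $v\geqslant r_2$ satisfy $\lambda_i^1+\lambda_i^2=1+v_i\geqslant1$. The equations (3.3) for $u$ and for the costate of $w$ give, at these nodes,
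$$u_i-u_{i-1}=\tau\eta^2(\lambda_i^1-\lambda_i^2).\tag{5.5}$$

Suppose $\max_i|u_i|<\ell$. Since $w_{i+1}-w_i=\tau\eta u_i$, the quantity
$$r_1-r_2=\eta\left(2w-2\ell(t-T)+\ell^2\right)$$
is strictly decreasing along the $\lfloor\ell/\tau\rfloor+1$ nodes of $[T,T+\ell]$. It therefore has one strict sign on a run of at least $\ell/(4\tau)$ consecutive nodes. Throughout that run, one fixed constraint of the two is inactive and the multiplier of the other is at least $1$. Summing (5.5) over the run shows that $u$ changes by at least $\eta^2\ell/4$.

In all cases $\max_i|u_i|\geqslant\eta^2\ell/8$. This is (ii) with $c_k=\frac18\eta^2(X_k/100)^{1/3}$. ☐

### 5.4. *Euler's method on a fixed problem*

**Theorem 5.1.** *Let $(\omega_N)$ be any positive sequence tending to zero. There are problems of the form (P), with $C^\infty$ data and satisfying (H1) and MFC for some $K$, with the following properties.*

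(i) *The first has $(n,k_u,m)=(2,2,2)$ and satisfies RC-(a). For infinitely many $N$,*
$$\|u^N-\bar u\|_\infty\geqslant\omega_NN^{-1/4}.$$

(ii) *The second has $(n,k_u,m)=(3,2,3)$, a constant matrix $B$ and optimal control $\bar u=0$. For infinitely many $N$,*
$$\|u^N-\bar u\|_\infty\geqslant\omega_NN^{-1/3}.$$

*Proof.* Use model A and Lemma 5.1 for (i), and model B and Lemma 5.2 for (ii). At step $k$ of the recursion, $c_k$ is known before $\delta_k$ is chosen. Take $\delta_k=1/N_k$ so small that the lemma applies and $\omega_{N_k}\leqslant c_k$.

In the model with infinitely many blocks, add a state $y$ and put
$$\dot y=2t,\qquad y(0)=0,\qquad\sigma=t^2-y.$$
The parameters $\alpha_j,\beta_j,\kappa_j,\ell_j,T_j$ lie in $[0,1]$. The bounds on the blocks therefore make all the series converge in $C^\infty([0,1])$.

In the continuous problem $\sigma=0$, so part (i) of the lemma describes the optimal control. On the mesh $\tau=\delta_k$, Euler's method gives $y_i=t_i^2-\tau t_i$, that is, $\sigma=\delta_kt_i$ at the nodes. The blocks $j>k$ are supported in $(0,\delta_k)$, which contains no node. The discrete problem is thus exactly the discretization of $\mathrm A_k(\delta_kt)$ or $\mathrm B_k(\delta_kt)$. Part (ii) of the lemma and the continuity of $\bar u$ give the assertion for $N=N_k$. ☐

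Taking $\omega_N=1/\log(N+1)$ shows that the exponents $1/4$ and $1/3$ in Theorem 4.1(i) cannot be increased, even if the constant may depend on the problem.

### 5.5. *Arbitrary sampling algorithms*

An *$N$-sample algorithm* is a deterministic procedure that evaluates the data, with their derivatives of order less than $s$, at no more than $N$ times and then returns a function in $L^\infty$. Each time may depend on the earlier answers, and computation is unrestricted. For a class $\mathscr C$, define
$$E_N(\mathscr C)=\inf_{\text{algorithms}}\ \sup_{\text{problems in }\mathscr C}\|\text{output}-\bar u\|_\infty.$$

**Theorem 5.2.** *Let $s\geqslant1$, $n\geqslant3$, $k_u\geqslant2$ and $m\geqslant3$, and let $K$ be sufficiently large in terms of these integers. There are $c,C>0$ such that, for each of the four classes $\mathscr C$ and all $N\geqslant1$,*
$$cN^{-s\gamma(\mathscr C)}\leqslant E_N(\mathscr C)\leqslant CN^{-s\gamma(\mathscr C)}.$$
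*The lower bounds for $\mathscr P$, $\mathscr P_a$ and $\mathscr P_b$ remain valid on the subclasses with $C^\infty$ data satisfying MFC.*

*Proof.* Since $E_N$ is non-increasing and at most $R$, it suffices to consider large $N$.

For the upper bound, sample at $N$ equally spaced times. Return the optimal control of any member of $\mathscr C$ consistent with the samples. By the remainder formula for polynomial interpolation at $s$ consecutive points, its data differ from the true data by at most $CN^{-s}$. Theorem 4.1(ii) applies.

For the lower bounds we use the standard device of hiding a function between the sample points (see Novak, 1988). Divide $[0,1/2]$ into $2N$ equal intervals. Given any $N$ times, at least $N$ of these intervals contain none of them in their interior. Place a rescaled copy of a fixed non-negative bump in each such interval. This gives a $C^\infty$ function $\zeta\geqslant0$, supported in $(0,1/2)$ and vanishing near the given times, such that
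$$\max_{0\leqslant j\leqslant s}\|\zeta^{(j)}\|_\infty\leqslant1,\qquad\int_0^1\zeta\,dt\geqslant c_*N^{-s},\tag{5.6}$$
where $c_*>0$ depends only on $s$.

Fix block 1, and let $\delta_1$ be dyadic with $\frac12c_*N^{-s}\leqslant\delta_1\leqslant c_*N^{-s}$. Take model $\mathrm A_1$ for $\mathscr P$ and $\mathscr P_a$, and model $\mathrm B_1$ for $\mathscr P_b$. Add a state $y$ and put
$$\dot y=\zeta(t),\qquad y(0)=0,\qquad\sigma=ty.$$
Reach the prescribed dimensions by adding idle states and controls and repeating a constraint. If $\zeta$ obeys the first bound in (5.6), the data are bounded in $W^{s,\infty}$ independently of $N$. For large $K$ the problem therefore belongs to the relevant class, and it satisfies MFC.

Run a given algorithm on the problem with $\zeta=0$. For the times it samples, choose $\zeta$ as in (5.6), and scale it down so that its integral equals $\delta_1$. On this second problem the algorithm receives the same answers and returns the same output.

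Block 1 is supported in $(1/2,1)$. There $\sigma=0$ in the first problem and $\sigma=\delta_1t$ in the second. Let $\tau\to0$ in Lemma 5.1(ii) or Lemma 5.2(ii), using Theorem 4.1(i), and compare with part (i) of the same lemma. The two optimal controls differ in the maximum norm by at least $c_1\delta_1^{1/4}$ for model A, and by at least $c_1\delta_1^{1/3}$ for model B. The common output is at least half this distance from one of them.

For $\mathscr P_{ab}$, let all the data except $q$ vanish, so that $\bar u=-q$. Apply the same argument to $q=0$ and $q=(\zeta,0,\dots,0)$. By (5.6), these differ by at least $c_*N^{-s}$. ☐

**Remark 5.1.** Euler's method is an $N$-sample algorithm. For Lipschitz data ($s=1$), it therefore has the optimal order on each class in Theorem 5.2.

## 6. Concluding remarks

Under (H2), either part of the regularity condition can be removed without losing the weak maximum principle, uniqueness or uniform convergence of Euler's method. Neither part can be removed without losing accuracy. For Lipschitz data, the worst-case number of samples needed to reach accuracy $\varepsilon$ grows from order $\varepsilon^{-1}$ to $\varepsilon^{-3}$ when the range inclusion is dropped, and to $\varepsilon^{-4}$ when the singular value bound is dropped.

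Andreani *et al.* (2020) also ask whether the rank may be allowed to depend on time. In the problem of Theorem 5.1(i), the rank of each subfamily is constant in $(x,u)$ at every fixed time and equals the rank of its control part. So, for inequality constraints and in the absence of a singular value bound, constant rank at each time gives no better order than the error bound alone.

The upper bounds have been proved only for linear-quadratic problems with a free final state. The lower bounds carry over to every larger class containing the examples. The fixed problems of Theorem 5.1 are not analytic, and we have not determined the worst order for a fixed problem with analytic data. By Theorem 4.1 and Example 4.1, it lies between $1/4$ and $1/2$.

## References

Andreani, R., de Oliveira, V. A., Pereira, J. T. & Silva, G. N. (2020) A weak maximum principle for optimal control problems with mixed constraints under a constant rank condition. *IMA J. Math. Control Inform.*, **37**, 1021–1047.

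Bonnans, J. F. & Festa, A. (2017) Error estimates for the Euler discretization of an optimal control problem with first-order state constraints. *SIAM J. Numer. Anal.*, **55**, 445–471.

Clarke, F. H. & de Pinho, M. R. (2010) Optimal control problems with mixed constraints. *SIAM J. Control Optim.*, **48**, 4500–4524.

Daniel, J. W. (1973) Stability of the solution of definite quadratic programs. *Math. Program.*, **5**, 41–53.

Dontchev, A. L. & Hager, W. W. (2001) The Euler approximation in state constrained optimal control. *Math. Comp.*, **70**, 173–203.

Dontchev, A. L., Hager, W. W. & Malanowski, K. (2000) Error bounds for Euler approximation of a state and control constrained optimal control problem. *Numer. Funct. Anal. Optim.*, **21**, 653–682.

Janin, R. (1984) Directional derivative of the marginal function in nonlinear programming. *Math. Program. Stud.*, **21**, 110–126.

Li, A. & Ye, J. J. (2016) Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. *Set-Valued Var. Anal.*, **24**, 449–470.

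Malanowski, K., Büskens, C. & Maurer, H. (1998) Convergence of approximations to nonlinear optimal control problems. *Mathematical Programming with Data Perturbations* (A. V. Fiacco ed.). New York: Marcel Dekker, pp. 253–284.

Martens, B. & Gerdts, M. (2020) Convergence analysis for approximations of optimal control problems subject to higher index differential-algebraic equations and mixed control-state constraints. *SIAM J. Control Optim.*, **58**, 1–33.

Moreira, R. B. & de Oliveira, V. A. (2026) A new constraint qualification for mixed constrained optimal control. Preprint, arXiv:2605.16021.

Novak, E. (1988) *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics, vol. 1349. Berlin: Springer.

Ralph, D. & Dempe, S. (1995) Directional derivatives of the solution of a parametric nonlinear program. *Math. Program.*, **70**, 159–172.

Robinson, S. M. (1982) Generalized equations and their solutions, part II: applications to nonlinear programming. *Math. Program. Stud.*, **19**, 200–221.

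Yen, N. D. (1995) Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Math. Oper. Res.*, **20**, 695–708.
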